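# On the Curse of Horizon in Mean-field Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many episodes are needed to learn a socially optimal policy in mean-field control (MFC) when the dynamics is unknown. The available guarantees grow exponentially with the horizon $H$, and Huang, Yardim and He conjectured that this reflects a real difficulty. We first prove their conjecture for MFC, with the exact exponential rate, in their setting where only individual trajectories are observed. We then consider the other standard setting, where the population is observed too and the dynamics is a drift with $d$ unknown coefficients plus noise. Borrowing an idea from imitation learning in mean-field games, we test each model on the population flow that it generates itself. Together with a lower bound, this characterizes the minimax sample complexity through the Fourier coefficients of the noise. For nondegenerate noise on the torus and $2H\le d\le H^{O(1)}$, the complexity is subexponential in $H$ if and only if the noise density is infinitely differentiable. For Gaussian noise it is $\exp(\Theta(\sqrt{H\log d}))$.

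## 1 Introduction

Mean-field control describes a planner who gives one policy to infinitely many identical agents and maximizes their average reward. It models cooperative systems such as vehicle fleets and robot swarms. Their dynamics is rarely known, so the planner has to learn it by deploying policies.

Compared with single-agent reinforcement learning (RL), the difficulty is that the transitions depend on the population. A small model error displaces the population, which changes the next transition and displaces the population further. The general guarantees for model-based MFC pay a factor exponential in the horizon for this feedback, whether the population is hidden [2] or observed [3]. Huang, Yardim and He [2] conjectured that this factor is not an artifact of the analysis.

We ask when the exponential factor is necessary, and what replaces it otherwise. Our starting point is the work of Ramponi et al. [1] on imitation in mean-field games (MFGs). They found that an error measured with the population frozen can be amplified exponentially, whereas an error measured on the self-generated population is not. We apply this distinction to models instead of policies. Our contributions are:

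- With a hidden population, we prove the conjecture of [2] for MFC. The factor $(1+L)^{2H}$ in their bound, where $L$ is the Lipschitz constant of the dynamics, is necessary even for classes of eluder dimension one.
- With an observed population, we give an optimistic algorithm that matches self-generated flows. For Gaussian noise its regret is subexponential in $H$ and subpolynomial in the number $T$ of episodes. The previous bound was $e^{\Omega(H)}\sqrt T$.
- We prove a corresponding lower bound for every noise law in our class. Smooth noise is necessary and sufficient to avoid the exponential, and no noise law gives a bound polynomial in both $H$ and $d$.

## 2 Background

### 2.1 Mean-field control

An MFC problem has a horizon $H$, an initial distribution $\rho_0$, transition kernels $P_n(\cdot|s,a,\rho)$ and known rewards $r_n(s,a,\rho)\in[0,1]$. When everybody follows a policy $\pi$, the state $S_n$ of a representative agent has law $\rho_n^\pi$, and $S_{n+1}\sim P_n(\cdot|S_n,A_n,\rho^\pi_n)$. We call $(\rho_n^\pi)_{n\le H}$ the *flow*. The value is
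$$V(\pi)=\mathbb E\sum_{n=0}^{H-1}r_n(S_n,A_n,\rho_n^\pi).$$
A policy is *$\varepsilon$-optimal* if its value is within $\varepsilon$ of the supremum over the policy class $\Pi$. We consider two learning settings.

**Hidden population [2].** States and actions are discrete, and $\Pi$ consists of the stochastic Markov policies $\pi_n(a|s)$. The kernel belongs to a known finite class $\mathcal M$ and is $L$-Lipschitz in $\rho$ for the total variation distance $\mathrm{TV}$. A query $(\tilde\pi,\pi)$ returns the trajectory of one agent who follows $\tilde\pi$ while the population follows $\pi$.

A point $x=(s,a,\rho)$ is $\epsilon$-independent of $x_1,\dots,x_m$ if two models are more than $\epsilon$ apart at $x$ while their squared distances at the $x_i$ sum to at most $\epsilon^2$. The *eluder dimension* of $\mathcal M$ at scale $\epsilon$ (MF-MBED in [2]) is the length of the longest sequence in which, for some $\epsilon'\ge\epsilon$, each point is $\epsilon'$-independent of its predecessors.

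**Observed population [3].** We take the torus $\mathbb T^p=(\mathbb R/2\pi\mathbb Z)^p$ as the compact state space. Actions are $A_n=\pi_n(S_n,\rho_n)$, and
$$S_{n+1}=b_n(S_n,A_n,\rho_n)+\phi_n(S_n,A_n,\rho_n)\,\theta_*+Z_n .$$
The drift $b_n$, the features $\phi_n\in\mathbb R^{p\times d}$, the distribution $\rho_0$ and the law $\nu$ of the i.i.d. noise $Z_n$ are known. The vector $\theta_*$ is unknown and lies in the unit ball of $\mathbb R^d$, with $d\ge2$. In each episode the learner deploys a policy and observes the flow and one trajectory.

We write $\mathcal W$ for the Wasserstein-1 distance, and $\hat\rho(\xi)=\int e^{i\xi\cdot s}\rho(ds)$ for $\xi\in\mathbb Z^p$. Densities are taken with respect to the uniform distribution.

**Assumption 1.** The maps $b_n,\phi_n,r_n$ and all policies in $\Pi$ are $L$-Lipschitz, with $L\ge1$, for the sum of the distances on their arguments ($\mathcal W$ for $\rho$). Moreover $\|\phi_n\|\le1$ in operator norm.

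**Assumption 2.** For some $c_0\in(0,1]$, the densities satisfy $\rho_0\ge c_0$ and $c_0\le\nu\le1/c_0$. The noise has bounded variation: $\|\nu(\cdot-v)-\nu\|_1\le|v|/c_0$ for all $v$. Finally, $|\hat\nu(e_j)|\ge c_0$ for each basis vector $e_j$.

Wrapped Gaussian and Laplace noises are examples. Below, $c$ and $C$ are positive constants that depend only on $(p,L,c_0)$ and may change from line to line.

### 2.2 Frozen and self-generated errors

In [1, Sec. 4.2–4.3], an imitation policy is scored either inside the expert population or inside its own population. The first score gives an exploitability bound exponential in $H$, and the second a quadratic one. We define analogous scores for a model.

Let $\Phi_n^\pi(\theta,\rho)$ be the population obtained from $\rho$ in one step under the parameter $\theta$. Let $\rho^{\theta,\pi}$ and $V_\theta(\pi)$ be the resulting flow and value. We omit $\theta$ when it equals $\theta_*$. Set
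$$\mathrm{err}^{\rm frozen}(\theta,\pi)=\max_{n<H}\mathcal W\big(\Phi_n^\pi(\theta,\rho_n^\pi),\rho_{n+1}^\pi\big),\qquad 
\mathrm{err}^{\rm self}(\theta,\pi)=\max_{n\le H}\mathcal W\big(\rho_n^{\theta,\pi},\rho_n^\pi\big).$$
The second error controls both the value and the first error without exponential loss (Lemma 1 in Appx. A.1). Unlike an imitator, however, a learner can only enforce it on past policies, and needs it on new ones.

## 3 Related works

Pásztor, Bogunovic and Krause [3] gave the first general regret bound for model-based MFC. It covers Lipschitz dynamics with sub-Gaussian noise and scales as $\bar L^{H-1}\sqrt T$ with $\bar L>1$. Their algorithm observes the population, but uses it as an input for a regression on individual transitions. Jusup et al. [5] add safety constraints under Gaussian noise, and Bayraktar and Kara [6] study linear approximations of finite models.

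With a hidden population, [2] needs $\big(((1+L)^H-1)/L\big)^2\varepsilon^{-2}$ trajectories, times the eluder dimension and polynomial and logarithmic factors. For Nash equilibria, Huang, He and Krause [4] removed this exponential prefactor using a different dimension. They also proved a lower bound for MFC that is exponential in the number of states. It does not address the horizon at small eluder dimension, so the conjecture remained open for MFC. Yardim, Goldman and He [7] use unstable flows to obtain an exponential lower bound for a different question, the approximation of finite games by MFGs.

In single-agent RL, the exponential factor of [8] disappears under Gaussian noise, and the regret becomes polynomial in $H$ and $d$ [9]. Theorem 3 shows that this result does not extend to MFC.

Several of our tools are known. Optimism and the eluder argument follow [10], and the determinant potential follows [11]. Polynomial rewards in bandits are studied in [12], and a different localization of the eluder dimension appears in [13]. The role of Fourier decay parallels the distinction between ordinary smooth and supersmooth noise in deconvolution [14]. The attractor in our lower bounds comes from [1, Sec. 5].

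## 4 Sample complexity of learning in MFC

### 4.1 Hidden population: the exponential is necessary

We start with the setting of the conjecture (proof in Appx. A.2).

**Theorem 1.** *Let $L>0$, $H\ge4$, $\varepsilon\le1/4$ and $\lambda=\min\{1,L/2\}$. Suppose that $\eta:=4\varepsilon/(\lambda(1+L)^{H-3})\le1/8$. For every integer $D\ge200+64\log(1/\eta)$, there is a class of $2^D$ finite $L$-Lipschitz models, of eluder dimension at most one at every scale, with the following property. Any learner that returns an $\varepsilon$-optimal policy with probability at least $2/3$ on every model needs more than*
$$2^{-17}\lambda^2(1+L)^{2H-6}\,D/\varepsilon^2$$
*trajectories.*

The base $(1+L)^2$ and the dependence on $\varepsilon$ match the upper bound of [2]. In this class, one observation of the flow would reveal the model. We next examine how much such observations help in general.

### 4.2 Observed population: matching self-generated flows

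**Definition 1.** The *bandwidth* of the noise at precision $B\ge0$ is
$$\Omega_\nu(B)=\max\Big(\{1\}\cup\big\{|\xi|_\infty:\ \xi\in\mathbb Z^p,\ |\hat\nu(\xi)|\ge|\xi|_\infty e^{-B}\big\}\Big).$$

It is nondecreasing and at most $e^B$. For $\varepsilon,\delta\in(0,1/2]$ and $T$ episodes, we write
$$B=H+\log(1/\varepsilon),\qquad \bar B=B+\log(T/\delta).$$

**Approximate data.** Our upper bound tolerates two approximations of size $\zeta\ge0$. First, the flow $\tilde\rho^t$ observed in episode $t$ may be off by $\zeta$ in $\mathcal W$. Second, $\theta_*$ may lie in the unit ball of a Hilbert space, provided that a known orthogonal projection $Q$ of rank $d$ satisfies $\|\phi_n(I-Q)\|\le\zeta$ everywhere. The setting of Sec. 2.1 is $\zeta=0$ and $Q=I$.

**Algorithm.** For an observed transition $s\to s'$, let $Y=(e^{is'_j})_{j\le p}$ and $g(\theta)=(\hat\nu(e_j)e^{i(b+\phi\theta)_j})_{j\le p}$. Here $b$, $\phi$ and the policy are evaluated at $s$ and the observed population. Let $\mathcal L_t(\theta)$ be the sum of $|Y-g(\theta)|^2$ over the transitions before episode $t$, and let $\beta=4p\log(2(3TH)^d/\delta)+12p$.

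The confidence set $\mathcal C_t$ consists of the $\theta$ in the unit ball that pass two tests:

1. $\mathcal W(\rho_n^{\theta,\pi^j},\tilde\rho^j_n)\le\zeta$ for all $j<t$ and $n\le H$.
2. $\mathcal L_t(\theta)\le\inf_{|\theta'|\le1}\mathcal L_t(\theta')+\beta+2$.

The learner picks $(\theta_t,\pi^t)\in\mathcal C_t\times\Pi$ maximizing $V_\theta(\pi)$ up to $\varepsilon/2$, and deploys $\pi^t$. If $\mathcal C_t$ is empty, it deploys any policy. We obtain the following guarantee (proof in Appx. A.3).

**Theorem 2.** *Suppose that Asm. 1 and 2 hold and that $\zeta\le e^{-C\bar B}$. Fix an integer $1\le k\le2\bar B$. With probability at least $1-\delta$, the number of episodes $t\le T$ in which $\pi^t$ is not $\varepsilon$-optimal is at most*
$$C\bar B^2\binom{d+k}{k}+\big(d\,\bar B\,\Omega_\nu(CB)\big)^Ce^{C\bar B/k}.$$
*For $k=\lceil\sqrt{\bar B/\log d}\,\rceil$, this is at most $d^C\,\Omega_\nu(CB)^C\exp\big(C\sqrt{\bar B\log d}\big)$.*

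Each term corresponds to one test. The second term is the cost of locating the drift, from individual transitions, to within $e^{-O(\bar B/k)}$ divided by the bandwidth. At that scale, the relevant Fourier coefficients of the next population are almost polynomials of degree less than $k$ in $\theta$. The first term is the cost of learning these polynomials from the flows.

**Discussion.** For Gaussian noise, $\Omega_\nu(B)=O(\sqrt B)$. Taking $\varepsilon=1/T$ bounds the cumulative regret by
$$H d^C\exp\Big(C\sqrt{(H+\log(T/\delta))\log d}\Big).$$
If $d$ is fixed, the choice $k=\lceil\bar B\rceil$ makes the regret polynomial in $H$ and $\log(T/\delta)$.

The theorem also covers a squared exponential kernel on a bounded set of fixed dimension, such as the state, the action and finitely many moments of $\rho$. Indeed, truncating its Taylor features at degree $O(\bar B)$ gives $d=\bar B^{O(1)}$.

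### 4.3 Observed population: the minimax complexity

**Definition 2.** Fix $\nu$, $L$ and $c_0$. Let $T^*_\nu(H,d,\varepsilon)$ be the smallest $T\ge1$ such that every problem satisfying Asm. 1 and 2 has a learner that, for every $\theta_*$, returns an $\varepsilon$-optimal policy with probability at least $2/3$ after $T$ episodes with exact flows.

Both the bandwidth factor and the square-root exponent of Theorem 2 are necessary (proofs in Appx. A.4).

**Theorem 3.** *Let $L\ge L_0(p,c_0)$, $H\ge5$, $\varepsilon\le1/2$ and $B\le d\le e^{B/12}$. For every noise satisfying Asm. 2,*
$$c\,\Omega_\nu(cB)^c\,e^{c\sqrt{B\log d}}\ \le\ T_\nu^*(H,d,\varepsilon)\ \le\ \Omega_\nu(CB)^C\,e^{C\sqrt{B\log d}}.$$

**Corollary 1.** *In this setting, fix $\varepsilon$ and let $H\to\infty$ with $2H\le d\le H^{O(1)}$. Then $T_\nu^*=e^{o(H)}$ if and only if $\nu$ has a $C^\infty$ density. Moreover, $T^*_\nu$ is never polynomial in $H$.*

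In the regime of the corollary, with $p=1$, we get the following rates.

| Noise | $\hat\nu(\xi)$ for $\xi\ge1$ | $\log T_\nu^*$ |
|---|---|---|
| Gaussian | $e^{-\sigma^2\xi^2/2}$ | $\Theta(\sqrt{H\log H})$ |
| Intermediate, $1/2<a<1$ | $\kappa\,e^{-(\log\xi)^{1/a}}$, with $\kappa>0$ small | $\Theta(H^a)$ |
| Laplace | $1/(1+\sigma^2\xi^2)$ | $\Theta(H)$ |

Every noise on the torus can be represented by a bounded, hence sub-Gaussian, random vector. Sub-Gaussianity, which is the noise assumption of [3], is therefore not enough to avoid the exponential.

## 5 Hard instances

Both instances hide a tiny signal, which only the right policy produces, and feed it to an attractor.

**Hidden population.** Let $I=\{1,\dots,D\}\times\{\pm1\}$ be the action set. The states are $s^A,s^E,s_0,s_1$ and two copies $I^A,I^E$ of $I$. The initial distribution is uniform on $\{s^A,s^E\}$, and the reward is $\mathbf 1\{s=s_1\}$. The model indexed by $z\in\{\pm1\}^D$ has the following transitions.

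- From $s^A$, action $i$ leads to $i^A$.
- From $s^E$, every action leads to $i^E$ with probability $q_z(i)$, where $q_z(j,\pm1)=(1\pm8\eta z_j)/(2D)$.
- From $I^A\cup I^E$, the agent moves to $s_1$ with probability $\lambda\big(\eta-\sum_i|\rho(i^A)-\rho(i^E)|\big)_+$, and otherwise to $s_0$.
- From $s_0$, the agent moves to $s_1$ with probability $\min\{1,L\rho(s_1)\}$, and otherwise stays. The state $s_1$ is absorbing.

The last rule is the attractor of [1]. To trigger it, one half of the population must imitate the other half to accuracy $\eta$.

**Observed population.** Now the flow itself must reveal nothing after a wrong guess. We use the classical fact that random signs with a prescribed product are independent once any one of them is removed.

Fix an odd integer $k\ge1$, an integer $\ell\ge2$ with $k\ell\le d$, and a frequency $\xi\ne0$ with $\hat\nu(\xi)\ne0$. After relabeling coordinates and possibly negating $\xi$, assume that $\omega:=\xi_1=|\xi|_\infty$. Set
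$$M=\ell^k,\qquad J=2^{2k-1},\qquad \eta=\min\{(4\ell)^{-2k},1/\omega\}.$$
All drifts are multiples of $e_1$, and we write them as real numbers. Let $K(m)$ be the law of $me_1+Z$ with $Z\sim\nu$. Define
$$\mathsf m(\rho)=\arcsin\Big(\min\Big\{\sin1,\Big[\operatorname{Im}\frac{\hat\rho(e_1)}{\hat\nu(e_1)}\Big]_+\Big\}\Big),\qquad 
\mathsf y(\rho)=\frac{|\hat\nu(\xi)|}{\omega}\Big[\operatorname{Im}\frac{\hat\rho(\xi)}{\hat\nu(\xi)}\Big]_+ .$$
Both take values in $[0,1]$, and $\mathsf m(K(m))=m$ for $m\in[0,1]$.

The initial distribution is uniform, the actions are $a\in[0,1]$, and $\Pi$ consists of all $L$-Lipschitz policies. The drifts and rewards are:

| Step $n$ | 0 | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|---|
| Drift | $a$ | $\mathsf m(\rho)$ | $\langle\phi(s,\rho),\theta\rangle$ | $\mathsf y(\rho)$ | $\min\{1,2\mathsf m(\rho)\}$ |
| Reward | 0 | 0 | 0 | 0 | $\mathsf m(\rho)$ |

It remains to define $\phi$. Let $F:\mathbb T\to\mathbb R/\mathbb Z$ be the distribution function of the first coordinate of $Z$. Put $m=\mathsf m(\rho)$ and $u=F(s\cdot e_1-m)$. We use two partitions of $[0,1]$:

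- $M$ equal intervals, labeled by $x\in\{1,\dots,\ell\}^k$. Let $x$ be the label of $m$.
- $J$ equal intervals, labeled by the pairs $(g,g')\in\{\pm1\}^k\times\{\pm1\}^k$ with $\prod_jg_j=(-1)^{(k-1)/2}$. Let $(g,g')$ be the label of $u$.

With the tent function $\tau_N(v)=2N\operatorname{dist}(v,N^{-1}\mathbb Z)$, set, for $j\le k$ and $i\le\ell$,
$$\phi_{j,i}(s,\rho)=\sqrt k\,\eta\,\tau_M(m)\,\tau_J(u)\,\sigma_{j,i},\qquad 
\sigma_{j,i}=\begin{cases}g_j&\text{if }i=x_j,\\ g_j'&\text{otherwise.}\end{cases}$$
The hard parameters are the unit vectors $\theta^z_{j,i}=k^{-1/2}\mathbf 1\{i=z_j\}$ for $z\in\{1,\dots,\ell\}^k$. The remaining $d-k\ell$ coordinates are zero.

## 6 Conclusion

We have determined when learning in MFC suffers from the curse of horizon. With a hidden population, the known exponential rate is optimal, as conjectured. With an observed population, testing models on their own flows removes the exponential exactly when the noise is smooth. A cost of $\exp(\Omega(\sqrt{H\log d}))$ remains even then, which separates MFC from single-agent control.

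Our results are statistical, and the optimistic planning step is not claimed to be efficient. Theorem 2 needs the flows to $O(\bar B)$ digits. The model of [3] provides this, but a population of polynomial size does not. The constants in Theorem 3, the exact complexity for $d<B$, and noise outside Asm. 2 remain open.

## Appendix A: Proofs

### A.1 Comparison of the two errors

Write $b_n^\pi(s,\rho)=b_n(s,\pi_n(s,\rho),\rho)$, and similarly $\phi_n^\pi$ and $r_n^\pi$. These maps are $L'$-Lipschitz with $L'=L(1+L)$. Let $\Lambda=4L'$. The next lemma transposes the analysis of [1] to models.

**Lemma 1.** *For every $\theta$ in the unit ball and $\pi\in\Pi$,*
$$|V_\theta(\pi)-V(\pi)|\le\Lambda H\,\mathrm{err}^{\rm self},\qquad 
\mathrm{err}^{\rm frozen}\le(1+\Lambda)\,\mathrm{err}^{\rm self},\qquad 
\mathrm{err}^{\rm self}\le\Lambda^H\mathrm{err}^{\rm frozen}.$$

*Proof.* Couple two populations optimally and use the same noise. This shows that $\Phi_n^\pi(\theta,\cdot)$ and $\rho\mapsto\int r_n^\pi(s,\rho)\rho(ds)$ are $\Lambda$-Lipschitz, which gives the first bound.

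Let $a_n=\mathcal W(\rho_n^{\theta,\pi},\rho_n^\pi)$ and $f_n=\mathcal W(\Phi_n^\pi(\theta,\rho_n^\pi),\rho^\pi_{n+1})$. The triangle inequality gives $|a_{n+1}-f_n|\le\Lambda a_n$. The second bound follows directly, and the third by induction from $a_0=0$, using $\Lambda\ge2$. ∎

### A.2 Proof of Theorem 1

We use the first instance of Sec. 5.

**Assumptions.** The map $\rho\mapsto\sum_i|\rho(i^A)-\rho(i^E)|$ is 2-Lipschitz for $\mathrm{TV}$, and $2\lambda\le L$. Hence the kernel is $L$-Lipschitz. Two models differ only at $s^E$, where their distance does not depend on $(a,\rho)$. An independent sequence therefore has length at most one.

**Values.** Let $x_n=\rho_n^\pi(s_1)$. Then $x_2=\lambda\big(\eta-\mathrm{TV}(\pi_0(\cdot|s^A),q_z)\big)_+$. We say that $\pi$ *hits* $z$ if $x_2>0$. A policy that does not hit $z$ has value zero.

Let $n\ge2$. If $x_n=1$ or $Lx_n\ge1$, then $x_{n+1}=1$. Otherwise,
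$$\frac{x_{n+1}}{1-x_{n+1}}=\frac{x_n}{1-x_n}\Big(1+\frac{L}{1-Lx_n}\Big)\ge(1+L)\frac{x_n}{1-x_n}.$$
For $\pi_0(\cdot|s^A)=q_z$, this gives $x_{H-1}\ge4\varepsilon/(1+4\varepsilon)\ge2\varepsilon$. Every $\varepsilon$-optimal policy thus hits $z$.

**Hitting is unlikely.** We have $\mathrm{TV}(q_z,q_{z'})=8\eta\,|\{j:z_j\ne z'_j\}|/D$. Two indices hit by the same policy therefore differ in fewer than $D/4$ coordinates. By Hoeffding's inequality, a policy hits at most a fraction $e^{-D/8}$ of the indices.

Draw $z$ uniformly, and let the learner make $T\le D/(2^{13}\eta^2)$ queries. Consider an auxiliary environment in which $I^A\cup I^E$ always leads to $s_0$. Let $\mathcal E$ be the event that, in this environment, one of the $T$ population policies or the output hits $z$. The true and auxiliary runs can be coupled to agree outside $\mathcal E$. It suffices to bound $\mathbb P(\mathcal E)$.

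The auxiliary run is a function of $T$ samples from $q_z$ and of independent randomness. Let $\mathbb Q$ be the law under which these samples are instead uniform on $I$. Then
$$\mathbb Q(\mathcal E)\le(T+1)e^{-D/8}\le e^{-D/16},$$
because $\log(T+1)\le\log D+2\log(1/\eta)\le D/16$. Bounding KL by $\chi^2$ gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le64\eta^2T\le D/128$. By data processing,
$$\mathbb P(\mathcal E)\le\frac{D/128+\log2}{D/16}<\frac14 .$$
Substituting the value of $\eta$ concludes the proof. ∎

### A.3 Proof of Theorem 2

Let $\phi_n^t(s)=\phi_n^{\pi^t}(s,\rho_n^{\pi^t})$ and $\psi_n^t=\phi_n^tQ$. Identify the range of $Q$ with $\mathbb R^d$. Number the observed transitions in order, and write $\phi_i,\psi_i$ for the features at the $i$-th one. Set
$$\Sigma_t=I_d+\sum_{i\text{ before episode }t}\psi_i^\top\psi_i,\qquad R^2=12+32(\beta+2)/c_0^2\le Cd\bar B .$$
With the constant $c_p\le1$ of Lemma 3 (Appx. A.5), define
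$$\gamma_0=\frac{\varepsilon}{2H\Lambda^{H+1}},\quad \gamma=c_p\gamma_0^{2p+3},\quad \Omega=\Omega_\nu\Big(\log\frac2\gamma\Big),\quad \alpha=\frac\gamma{8T},\quad w=\frac{\alpha^{1/k}}{\sqrt p\,\Omega}.$$
Note that $\log(2/\gamma)\le CB$ and $\Omega\le2/\gamma$. We take the constant in the hypothesis on $\zeta$ large enough that
$$8\sqrt p\,L'TH\zeta\le1\qquad\text{and}\qquad2\sqrt p\,\Omega(2+\Lambda)\zeta\le\alpha.\tag{1}$$
Call episode $t$ *localized* if $R\|\psi_n^t(s)\Sigma_t^{-1/2}\|\le w$ for all $n$ and $s$. This property is determined before the episode starts.

**Episodes that are not localized.** In such an episode, some $(n,s)$ satisfies $\|\psi_n^t(s)\Sigma_t^{-1/2}\|>w/R$. This norm stays above $w/(2R)$ on the ball of radius $w/(2RL')$ around $s$.

Each $\rho_n^{\pi^t}$ has density at least $c_0$, since it is either $\rho_0$ or a mixture of translates of $\nu$. The agent is therefore in that ball at step $n$ with conditional probability at least $q=c(w/R)^p$. Let $I_t$ be the indicator of this event, with $I_t=0$ in localized episodes.

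If $I_t=1$, then $\det\Sigma_{t+1}\ge(1+w^2/(4R^2))\det\Sigma_t$. Since $\det\Sigma_{T+1}\le(1+TH)^d$,
$$\sum_tI_t\le8(R/w)^2\,d\log(1+TH).$$
Let $U$ be the number of episodes that are not localized. In each of them, $\mathbb E[e^{-I_t}\mid\text{past}]\le e^{-q/2}$. Hence $\mathbb E\exp(qU/2-\sum_tI_t)\le1$. By Markov's inequality, with probability at least $1-\delta/2$,
$$U\le\frac2q\Big(\sum_tI_t+\log\frac2\delta\Big)\le(d\bar B\Omega)^Ce^{C\bar B/k}.\tag{2}$$

**Localized episodes.** We work on the event of Lemma 2 (Appx. A.5). On it, $\theta_*\in\mathcal C_t$ for all $t$, and $\Delta_t=\theta_t-\theta_*$ satisfies $|\Sigma_t^{1/2}Q\Delta_t|\le R$. Let $\mathcal B$ be the set of localized episodes whose policy is not $\varepsilon$-optimal.

*Step 1: each episode in $\mathcal B$ has a Fourier witness.* For $t\in\mathcal B$, optimism gives $V_{\theta_t}(\pi^t)-V(\pi^t)>\varepsilon/2$. By Lemma 1, $\mathrm{err}^{\rm frozen}(\theta_t,\pi^t)>\gamma_0$. Lemma 3 then provides a step $n=n_t$ and a frequency $\xi_t\ne0$ such that $|G_t(\Delta_t)|\ge\gamma|\xi_t|_\infty$, where
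$$G_t(\Delta)=\hat\nu(\xi_t)\int e^{i\xi_t\cdot m_t(s)}\big(e^{i\xi_t\cdot\phi_n^t(s)\Delta}-1\big)\,\rho_n^{\pi^t}(ds).$$
Here $m_t(s)$ is the true drift at that step. Thus $G_t(\Delta)$ is the difference between the Fourier coefficients at $\xi_t$ of $\Phi_n^{\pi^t}(\theta_*+\Delta,\rho_n^{\pi^t})$ and $\rho_{n+1}^{\pi^t}$. Since $|G_t|\le2|\hat\nu(\xi_t)|$, Definition 1 gives $|\xi_t|_\infty\le\Omega$.

*Step 2: later models pass earlier witnesses.* Let $j<t$ be in $\mathcal B$. The flow test gives $\mathrm{err}^{\rm self}(\theta_t,\pi^j)\le2\zeta$. The function $e^{i\xi_j\cdot s}$ is $\sqrt p\,\Omega$-Lipschitz, so Lemma 1 gives
$$|G_j(\Delta_t)|\le2\sqrt p\,\Omega(1+\Lambda)\zeta.\tag{3}$$

*Step 3: the witnesses are almost polynomials.* Define $P_j$ by replacing the term in parentheses in $G_j$ with
$$\sum_{l=1}^{k-1}\frac{\big(i\,\xi_j\cdot\psi_{n_j}^j(s)\Delta\big)^l}{l!}.$$
It is a complex polynomial of degree less than $k$ in $Q\Delta\in\mathbb R^d$. On $\{|\Delta|\le2\}$ it is bounded by $\Gamma=2(2\sqrt p\,\Omega)^k$.

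Let $j\le t$ be in $\mathcal B$. Episode $j$ is localized and $\Sigma_j\preceq\Sigma_t$, so $|\psi^j_{n_j}(s)\Delta_t|\le w$ for every $s$. Replacing $\phi$ by $\psi$ changes the exponent by at most $2\sqrt p\,\Omega\zeta$. The Taylor remainder is at most $(\sqrt p\,\Omega w)^k=\alpha$. Thus
$$|G_j(\Delta_t)-P_j(\Delta_t)|\le2\sqrt p\,\Omega\zeta+\alpha.\tag{4}$$

*Step 4: counting.* By (1), (3) and (4), we have $|P_t(\Delta_t)|\ge\gamma-2\alpha$ and $|P_j(\Delta_t)|\le2\alpha$ for $j<t$ in $\mathcal B$. Since $2T\alpha=\gamma/4$, Lemma 4 applies in a space of real dimension at most $2\binom{d+k}k$. It yields
$$|\mathcal B|\le2\binom{d+k}k\log_2\Big(1+\frac{4T\Gamma}\gamma\Big)\le C\bar B^2\binom{d+k}k .$$

**Final bound.** Adding (2) proves the first claim. For the second, use $\binom{d+k}k\le(d+1)^k$ and $\log\bar B\le\sqrt{\bar B}$. ∎

### A.4 Proofs of Theorem 3 and Corollary 1

**Upper bound.** With exact flows, the learner can compute $V(\pi^t)$ and return the best policy it has deployed. It suffices that the bound of Theorem 2, with $\delta=1/3$, be smaller than $T$.

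Take $T=\lceil\exp(C'(\log\Omega_\nu(CB)+\sqrt{B\log d}))\rceil$ with $C'\ge1$. Since $\log\Omega_\nu(CB)\le CB$ and $\log d\le B$, we have $\bar B=O(C'B)$. The logarithm of the bound is then $O(\log\Omega_\nu(CB)+\sqrt{C'B\log d})$, with a constant independent of $C'$. This is less than $\log T$ when $C'$ is large enough.

**Lower bound.** We use the second instance of Sec. 5.

*Assumptions.* The maps $\mathsf m$, $\mathsf y$ and $F$ are Lipschitz with constants at most $1/(c_0\cos1)$, $\sqrt p$ and $1/c_0$. The signs $\sigma_{j,i}$ change only where one of the tents vanishes. Hence $\phi$ has norm at most $k\ell\eta$, and is Lipschitz in $m$ and $u$ with constants $2Mk\ell\eta$ and $2Jk\ell\eta$. These three numbers are at most one, since $k\ell$, $2M$ and $2J$ are all at most $(4\ell)^k$. Asm. 1 thus holds for $L\ge L_0(p,c_0)$.

*Values.* Every policy gives $\rho_2=K(m)$ for some $m\in[0,1]$ that does not depend on $\theta$. We call the label $x$ of $m$ the *guess* of the policy. The constant action $a$ gives $m=a$. For $n\ge4$, we have $\mathsf m(\rho_n)=\min\{1,2^{n-4}\mathsf y(\rho_3)\}$.

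Under $\rho_2$, the variable $u$ is uniform. Therefore $(g,g')$ is uniform on its set of labels, and $\tau=\tau_J(u)$ is uniform on $[0,1]$ and independent of it. Under $\theta^z$, the drift at step 2 is
$$X=\eta\,\tau_M(m)\,\tau\sum_j\sigma_{j,z_j},\qquad\text{and}\qquad \hat\rho_3(\xi)/\hat\nu(\xi)=\mathbb E\,e^{i\omega X}.$$

If $x\ne z$, the sum uses a proper subset of the $g_j$, so its $k$ terms are independent uniform signs. The law of $X$ is then symmetric and is the same for all $z\neq x$. Hence $\mathsf y(\rho_3)=0$, the value is zero, and the whole flow is the same for all $z\ne x$.

If $x=z$, the terms are $g_1,\dots,g_k$. Their law has density $1+(-1)^{(k-1)/2}\prod_jg_j$ on the uniform cube, so
$$\mathbb E\,e^{iv\sum_jg_j}=\cos^kv+i\sin^kv .$$
Take $m$ at the center of its interval. Since $\omega\eta\le1$, and $\tau\ge1/2$ with probability $1/2$,
$$\mathsf y(\rho_3)=\frac{|\hat\nu(\xi)|}\omega\,\mathbb E\sin^k(\omega\eta\tau)\ge\frac{|\hat\nu(\xi)|}{2\omega}\Big(\frac{\omega\eta}4\Big)^k .$$
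We may assume that $B$ is large, since otherwise the claim follows from $T_\nu^*\ge1$. Suppose that
$$\frac{|\hat\nu(\xi)|}\omega\Big(\frac{\omega\eta}4\Big)^k\ge e^{-B/2}.\tag{5}$$
The optimal value is then at least $\min\{1,2^{H-6}e^{-B/2}\}$. This exceeds $\varepsilon$, because $2^H/\varepsilon\ge2^B$. Every $\varepsilon$-optimal policy must therefore guess $z$.

*Information.* Draw $z$ uniformly. Consider a reference environment that always returns the flow of a wrong guess, and a trajectory in which the drift at step 2 is replaced by zero. It does not depend on $z$. In it, one of the $T$ deployed policies or the output guesses $z$ with probability at most $(T+1)/M$.

After a wrong guess, the true and reference feedback differ only through the agent's transition at step 2. Since $|X|\le k\eta\le1/M$, bounded variation lets us couple them except with probability $1/(c_0M)$. The learner thus succeeds with probability at most $(T+1)/M+T/(c_0M)$. So (5) implies $T_\nu^*\ge cM$.

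*First choice of parameters.* Take $\xi=e_1$ and $\ell=\lfloor\sqrt d\rfloor$. Let $k$ be the largest odd integer at most $\sqrt{B/(12\log d)}$. It is positive because $d\le e^{B/12}$, and $k\ell\le d$ because $B\le d$.

For $B$ large, we have $4\ell\le d$, so $(\eta/4)^k\ge d^{-3k^2}\ge e^{-B/4}$. We also have $|\hat\nu(e_1)|\ge c_0\ge e^{-B/4}$. Hence (5) holds, and $\log M=k\log\ell\ge c\sqrt{B\log d}$.

*Second choice of parameters.* We show that $T^*_\nu\ge c\,\Omega_\nu(B/4)^{1/6}$. We may assume that $\omega=\Omega_\nu(B/4)\ge64$, and we take $\xi$ attaining this maximum. Then $|\hat\nu(\xi)|/\omega\ge e^{-B/4}$ and $\omega\le e^{B/4}$.

Let $\ell=2$, and let $k$ be the largest odd integer at most $\log_{64}\omega$. Then $2k\le B\le d$, $\eta=1/\omega$ and $4^{-k}\ge e^{-B/4}$. Hence (5) holds, and $M=2^k\ge\omega^{1/6}/4$.

The geometric mean of the two lower bounds gives Theorem 3. ∎

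**Remark 1.** The instance can be made time-homogeneous, as in [3]. Add the offsets $0$, $1.5$, $3$ and $4.5$ to the drifts at steps $0$, $1$, $2$ and $n\ge3$, and undo each offset when reading the next state and population. Then $\hat\rho_n(e_1)/\hat\nu(e_1)$ lies in one of five fixed disjoint compact sets, according to whether $n=0,1,2,3$ or $n\ge4$. Lipschitz cutoffs of this number glue the five rules into one.

**Proof of Corollary 1.** The density is $C^\infty$ if and only if $|\hat\nu(\xi)|=O(|\xi|_\infty^{-a})$ for every $a>0$. In that case, $\Omega_\nu(B)^{a+1}=O(e^B)$ for every $a$, so $\log\Omega_\nu(B)=o(B)$.

Otherwise, there is an $a>0$ such that $|\hat\nu(\xi)|\ge|\xi|_\infty^{-a}$ for infinitely many $\xi$. For these, $\Omega_\nu((a+1)\log|\xi|_\infty)\ge|\xi|_\infty$. By monotonicity, $\limsup_H H^{-1}\log\Omega_\nu(cH)>0$. Both claims now follow from Theorem 3. ∎

### A.5 Auxiliary lemmas

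The first lemma is a standard least-squares bound. We use the notation of Appx. A.3.

**Lemma 2.** *With probability at least $1-\delta/2$, for all $t\le T$, we have $\theta_*\in\mathcal C_t$, and every $\theta\in\mathcal C_t$ satisfies $|\Sigma_t^{1/2}Q(\theta-\theta_*)|\le R$.*

*Proof.* View $\mathbb C^p$ as $\mathbb R^{2p}$. Let $g_i$ and $\mathcal L_t^\circ$ be the predictions and the loss computed with the true flows. Then $g_i(\theta_*)$ is the conditional mean of $Y_i$.

All these vectors have norm at most $\sqrt p$. Changing a drift by $v$ therefore changes a squared distance by at most $4\sqrt p|v|$. By (1), $|\mathcal L_t-\mathcal L_t^\circ|\le8\sqrt pL'TH\zeta\le1$.

Fix $\theta$ and let $v_i=g_i(\theta)-g_i(\theta_*)$. Summing over the transitions before episode $t$, set
$$E_t=\sum_i|v_i|^2,\qquad N_t=\sum_i\langle Y_i-g_i(\theta_*),v_i\rangle .$$
Then $\mathcal L_t^\circ(\theta)-\mathcal L_t^\circ(\theta_*)=E_t-2N_t$. By Hoeffding's lemma, $\exp(N_t/(2p)-E_t/(8p))$ is a supermartingale.

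Take a $1/(TH)$-net of the unit ball of the range of $Q$, of size at most $(3TH)^d$. By Ville's inequality, with probability at least $1-\delta/2$,
$$N_t\le E_t/4+2p\log(2(3TH)^d/\delta)$$
for all $t$ and all net points. Every $\theta$ has a net point whose drifts differ from its own by at most $\zeta+1/(TH)\le2/(TH)$. Passing to this point changes $\mathcal L_t^\circ-E_t/2$ by at most $12\sqrt p$. Hence, for all $\theta$ and $t$,
$$\mathcal L_t^\circ(\theta)-\mathcal L_t^\circ(\theta_*)\ge E_t/2-\beta .$$
It follows that $\theta_*$ passes the second test, and it always passes the first. It also follows that $E_t\le4\beta+8$ on $\mathcal C_t$.

Let $\theta\in\mathcal C_t$ and $\Delta=\theta-\theta_*$. We have $|\phi_i\Delta|\le2$, and $|e^{ix}-1|\ge|x|/2$ for $|x|\le2$. Hence $|v_i|\ge c_0|\phi_i\Delta|/2$. Since $|\psi_i\Delta|\le|\phi_i\Delta|+2\zeta$, we get
$$|\Sigma_t^{1/2}Q\Delta|^2\le4+8E_t/c_0^2+8TH\zeta^2\le R^2.\qquad\blacksquare$$

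The next lemma turns a Wasserstein error into an error on a single Fourier coefficient.

**Lemma 3.** *There is $c_p\in(0,1]$ such that, if $\mathcal W(\rho,\rho')\ge\gamma_0$ with $\gamma_0\in(0,1]$, then $|\hat\rho(\xi)-\hat\rho'(\xi)|\ge c_p\gamma_0^{2p+3}|\xi|_\infty$ for some $\xi\ne0$.*

*Proof.* By Kantorovich duality, there is a 1-Lipschitz $f$ with $|f|\le4\sqrt p$ and $\int f\,d(\rho-\rho')\ge\gamma_0$. Convolve $f$ in each coordinate with the Fejér kernel of order $N=\lceil160p/\gamma_0^2\rceil$. This kernel has second moment at most $10/N$, so $f$ changes by at most $\sqrt{10p/N}\le\gamma_0/4$.

The result has integral at least $\gamma_0/2$ against $\rho-\rho'$. It is a trigonometric polynomial with frequencies $|\xi|_\infty<N$ and coefficients of modulus at most $4\sqrt p$. Some such $\xi\ne0$ therefore satisfies
$$|\hat\rho(\xi)-\hat\rho'(\xi)|\ge\frac{\gamma_0}{8\sqrt p\,(2N)^p}\ge c_p\gamma_0^{2p+3}N.\qquad\blacksquare$$

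The last lemma bounds the length of an almost triangular system of functions.

**Lemma 4.** *Let $P_1,\dots,P_N$ belong to a space of bounded complex functions of real dimension $D$, and have sup norm at most $\Gamma$. Suppose that there are points $x_t$ with $|P_t(x_t)|-\sum_{j<t}|P_j(x_t)|\ge\gamma/2$ for all $t$. Then $N\le D\log_2(1+4N\Gamma/\gamma)$.*

*Proof.* Consider the $2^N$ sums of the $P_j$ over subsets of indices. For two distinct subsets, let $t$ be the largest index that belongs to only one of them. The two sums differ by at least $\gamma/2$ at $x_t$.

The open balls of radius $\gamma/4$ around these sums are therefore disjoint. They lie in the ball of radius $N\Gamma+\gamma/4$ around zero. Comparing volumes gives $2^N\le(1+4N\Gamma/\gamma)^D$. ∎
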